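\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bvare}{\boldsymbol{\varepsilon}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\trans}{^{\mathrm T}}

\title{\bf A Short Proof of the Prediction Error Bound for Tree-Guided Logic Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
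Diagnosis codes in electronic health records give rise to many rare binary features arranged in a known hierarchy. The tree-guided feature selection and logic aggregation estimator of \citet{chen2024} merges such features by the ``or'' operation, and its main guarantee is a non-asymptotic bound on the prediction error. The original proof treats the two parts of the penalty separately, using a Gaussian maximal inequality for the lasso part and a tail inequality for quadratic forms for the group part. We show that a single union bound over normal variables, one for each node of the tree, controls both parts. The proof is self-contained and takes about a page. It keeps the assumptions, the tuning parameters and the constant of the original result, and with $n$ observations and $p$ features it lowers the failure probability from $1/n+2/(pn)$ to $2/\max(p,n)^{6}$. It also shows that the factor in the bound that is exponential in the number of child nodes can be avoided by a smaller tuning parameter, provided the weight of the lasso part stays away from zero.
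\end{abstract}

\section{Introduction}

A patient's history in electronic health records is often coded as a long list of indicators, one for each diagnosis. Most of these indicators are positive for very few patients, so their separate effects are hard to estimate. The diagnoses are, however, classified in a tree, and related ones can be merged into a broader and more common condition. How far to merge in each branch is a question that one would like the data to answer.

Several regularization methods address this question. \citet{yan2021} gave each node of the tree its own coefficient, merged count features by summation through $\ell_1$ penalties, and derived a prediction error bound. \citet{li2020} introduced the \emph{Child-$\ell_2$} group penalty and obtained a bound for compositional data. More recent work treats measurement error \citep{li2026}, time series \citep{corillon2026} and nonparametric regression \citep{manage2026}. For binary features, \citet{chen2024} replaced summation with ``or'', which led to the tree-guided feature selection and logic aggregation (TSLA) estimator. Their main theorem (Theorem~B.2 of the arXiv version, whose numbering we use) bounds its prediction error for an arbitrary binary design.

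The only proof of this theorem that we know is the original one. It splits the noise term in two. The first part is bounded by a maximal inequality over the leaves. For the second, each group of siblings is assigned a projection and a Gram matrix; the trace of this matrix, the trace of its square and its spectral norm are estimated; and the inequality of \citet{hsu2012} for quadratic forms is applied. A union bound over the groups follows, and the two resulting events are then combined. General oracle inequalities, such as that of \citet{lederer2019}, do not shorten these steps, because they are stated in terms of the noise quantities that remain to be bounded.

We give a proof in which no probabilistic argument involves the groups. Each node of the tree carries an aggregated feature, and up to sign the columns of the design are among these features. Hence one event, on which the noise has a small inner product with every node feature, serves both parts of the penalty. The groups enter only through the inequality $\|\mathbf v\|_1\le\sqrt d\,\|\mathbf v\|$ in $\mathbb R^d$.

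The ingredients are not new; our contribution is to show that they give the whole theorem without loss. The last step of the proof is the usual argument for the slow rate of the lasso \citep{buhlmann2011,lederer2019}. Bounding the noise node by node is the approach of \citet{yan2021} for $\ell_1$ penalties, and \citet{liu2008} handled group penalties coordinate by coordinate. That the node features are ``or'' combinations was observed by \citet{chen2024}; we include a proof.

Section~\ref{sec:frame} describes the estimator. Section~\ref{sec:thm} states the bound and two consequences of the argument, and Section~\ref{sec:dis} discusses its scope. All proofs are in the Supplement, where Sections~\ref{sec:pf-lemma} and~\ref{sec:pf-thm} form the complete proof of the theorem.

\section{Logic Aggregation Framework}\label{sec:frame}

We recall the construction of \citet{chen2024}. Throughout, $\|\cdot\|$ is the Euclidean norm, $p\vee n=\max(p,n)$, and products of vectors are taken entrywise.

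\subsection{Tree-Guided Expansion and Reparameterization}

The columns of a fixed matrix $\X_0\in\{0,1\}^{n\times p_0}$ sit at the leaves of a rooted tree in which no node has more than $k$ children, $k\ge1$. The nodes of this tree are called \emph{native}. For a native node $u$, let $\bb_u\in\{0,1\}^n$ be the ``or'' of the columns at or below $u$.

For each internal node $u$ and each set $\cS$ of two or more of its native children, attach to $u$ a \emph{derived} leaf with column $\prod_{v\in\cS}\bb_v$ and sign $(-1)^{|\cS|-1}$. A derived leaf whose column is zero may be omitted. Native leaves keep their columns and have sign $+1$. Call the expanded tree $\T$, number its leaves $1,\ldots,p$ from left to right, and write $\x_j$ and $s_j$ for the column and the sign of leaf $j$. The expanded design is $\X=(\x_1,\ldots,\x_p)\in\{0,1\}^{n\times p}$.

Let $L(u)$ be the set of leaves of $\T$ at or below $u$. A vector $\bgamma=(\gamma_u)$ of node coefficients determines the regression coefficients $\bbeta=\A\bgamma$, where $A_{ju}=s_j$ if $j\in L(u)$ and $A_{ju}=0$ otherwise. Thus
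\begin{align}
\X\bbeta=\sum_{j=1}^p\beta_j\x_j=\sum_{u\in\T}\gamma_u\z_u,
\qquad\text{where}\quad \z_u=\sum_{j\in L(u)}s_j\x_j .
\label{eq:two}
\end{align}
We call the $\z_u$ the \emph{node features}. At a leaf $j$ we have $\z_j=\pm\x_j$.

\subsection{Tree-Guided Regularization}

Let $\cG$ be the partition of the nodes of $\T$ into groups of siblings, with the root as a group by itself. A group $g$ has size $p_g\le 2^k-1$, and $\bgamma_g$ is the corresponding part of $\bgamma$. Given a response $\y\in\mathbb R^n$, a TSLA estimator $(\hat\bbeta,\hat\bgamma)$ is any minimizer of
\begin{align}
\frac1{2n}\|\y-\X\bbeta\|^2+\lambda\,\Omega(\bbeta,\bgamma;\alpha)
\qquad\text{subject to}\quad \bbeta=\A\bgamma,
\label{eq:opt}
\end{align}
where $\alpha\in[0,1]$ and
\begin{align*}
\Omega(\bbeta,\bgamma;\alpha)=(1-\alpha)\sum_{j=1}^p\tilde w_j|\beta_j|+\alpha P_T(\bgamma),
\qquad P_T(\bgamma)=\sum_{g\in\cG}w_g\|\bgamma_g\| .
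\end{align*}
The weights are $\tilde w_j=\|\x_j\|/\sqrt n$ and $w_g=\sqrt{p_g/(2^k-1)}$. As in the original theorem, there is no intercept.

\section{Theoretical Guarantee}\label{sec:thm}

The theorem needs two facts about the tree.

\begin{lemma}\label{lem:tree}
The node features have entries in $\{0,\pm1\}$, and at most $p^2$ of them are distinct.
\end{lemma}

We can now state the bound. Write
\[
\tau=4\sigma\sqrt{\frac{\log(p\vee n)}{n}} .
\]

\begin{theorem}\label{thm:main}
Let $\y=\X\bbeta^*+\bvare$ with $\bvare\sim N_n(\mathbf 0,\sigma^2\mathbf I_n)$, and let $\bgamma^*$ be any vector with $\A\bgamma^*=\bbeta^*$. With probability at least $1-2(p\vee n)^{-6}$, for all $\alpha\in[0,1]$ and all $\lambda\ge\tau\sqrt{2^k-1}$, every minimizer of \eqref{eq:opt} satisfies
\begin{align}
\frac1n\|\X\hat\bbeta-\X\bbeta^*\|^2\le 4\lambda\,\Omega(\bbeta^*,\bgamma^*;\alpha).
\label{eq:main}
\end{align}
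\end{theorem}

To recover the statement of \citet{chen2024}, let $\bgamma^*$ minimize $P_T$ subject to $\A\bgamma^*=\bbeta^*$, and write $\lambda=c\,\tau\sqrt{2^k-1}$ with $c\ge1$. Then \eqref{eq:main} reads
\begin{align}
\frac1n\|\X\hat\bbeta-\X\bbeta^*\|^2\le 16c\,\sigma\sqrt{2^k-1}\sqrt{\frac{\log(p\vee n)}{n}}\;\Omega(\bbeta^*,\bgamma^*;\alpha).
\label{eq:rate}
\end{align}
This is their bound, with their constant $16$ at $c=1$. Our probability exceeds their $1-1/n-2/(pn)$, since $(p\vee n)^6\ge pn$.

The original statement absorbs $c$ into a constant that is free of $\sigma$, $p$, $n$ and $k$, and the original proof also arrives at \eqref{eq:main}. Some dependence on $c$ is unavoidable. For $\alpha=0$, comparison with the zero vector in \eqref{eq:opt} gives $\|\X\hat\bbeta\|/\sqrt n\le\Omega(\hat\bbeta,\hat\bgamma;0)\le\|\y\|^2/(2n\lambda)$. As $c\to\infty$, the left side of \eqref{eq:rate} therefore tends to $\|\X\bbeta^*\|^2/n$, which scales quadratically with $\bbeta^*$, while $\Omega$ scales linearly.

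The next two corollaries are not needed for the theorem, but they follow from the same event. The first widens the range of $\lambda$.

\begin{corollary}\label{cor:alpha}
Theorem~\ref{thm:main} remains true if the condition on $\lambda$ is weakened to
\[
\lambda\ge\frac{\tau}{1-\alpha+\alpha/\sqrt{2^k-1}} .
\]
In particular, for $\alpha<1$ and $\lambda=\tau/(1-\alpha)$, with probability at least $1-2(p\vee n)^{-6}$,
\[
\frac1n\|\X\hat\bbeta-\X\bbeta^*\|^2\le\frac{16\sigma}{1-\alpha}\sqrt{\frac{\log(p\vee n)}{n}}\;\|\bbeta^*\|_1 .
\]
\end{corollary}

The corresponding bound in Corollary~B.4 of \citet{chen2024} has $\sqrt{2^k-1}$ in place of $1/(1-\alpha)$. So for $\alpha\le1/2$, say, TSLA has the slow rate of the lasso on the expanded design, with $\log(p\vee n)$ for $\log p$, however large $k$ is.

The second corollary recovers their refinement for rare features (Corollary~B.6), whose original proof also relies on the inequality for quadratic forms.

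\begin{corollary}\label{cor:rare}
In the model of Theorem~\ref{thm:main}, let $\X_0$ be random and independent of $\bvare$, with i.i.d.\ rows. Suppose that the entries of a row are independent, and that a row is nonzero with probability at most $a/k$, where $0<a<k/3$. Take $w_g=1$ for all $g\in\cG$, $\alpha\in[0,1]$ and $\lambda\ge\tau\sqrt{e^a}$. Then \eqref{eq:main} holds with probability at least $1-2n^{-6}-e^{3a}/n$.
\end{corollary}

\section{Discussion}\label{sec:dis}

We have shown that the prediction error bound for TSLA requires only the standard argument for the lasso, the inclusion--exclusion formula and the Cauchy--Schwarz inequality. There is a simple reason why nothing is lost. Inequalities for quadratic forms improve on coordinatewise bounds when the Gram matrix of a group has a spectral norm much smaller than its trace, as in the analyses of the group lasso by \citet{huang2010} and \citet{lounici2011}. For an arbitrary binary design, the features in a group may all coincide up to sign. The original proof accordingly bounds the spectral norm by the trace, and after that step the stronger tool brings no gain.

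The errors enter our proof only through the tail of each $\bvare\trans\z_u$ separately. The theorem therefore holds unchanged for any error vector, with independent entries or not, such that $P(|\bvare\trans\mathbf v|>\sigma t\|\mathbf v\|)\le2e^{-t^2/2}$ for all $\mathbf v\in\mathbb R^n$ and $t\ge0$. Faster rates under further conditions on the design are a separate question, and there an analysis at the level of groups may well be useful.

\clearpage
\appendix
\noindent{\bf\LARGE Supplement}

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{sec:pf-lemma}

At a leaf, $\z_j=\pm\x_j$. All other nodes are native, so for the first claim it suffices to show that $\z_u=\bb_u$ for native $u$. This holds at native leaves. If it holds on the set $\mathcal N$ of native children of an internal node $u$, then summing $\z_v$ over all children $v$ of $u$, native and derived, gives
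\[
\z_u=\sum_{\emptyset\ne\cS\subseteq\mathcal N}(-1)^{|\cS|-1}\prod_{v\in\cS}\bb_v
=\one-\prod_{v\in\mathcal N}(\one-\bb_v)=\bb_u ,
\]
where omitted leaves correspond to zero terms. For the second claim, $\z_u$ is determined by $L(u)$, which is an interval of $\{1,\ldots,p\}$ and so is determined by its two endpoints. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-thm}

Each $\bvare\trans\z_u$ has the distribution $N(0,\sigma^2\|\z_u\|^2)$, so $P(|\bvare\trans\z_u|>\sigma t\|\z_u\|)\le2e^{-t^2/2}$. Take $t=4\sqrt{\log(p\vee n)}$ and sum over the distinct node features. By Lemma~\ref{lem:tree}, except with probability at most $2p^2(p\vee n)^{-8}\le2(p\vee n)^{-6}$,
\begin{align}
\frac1n|\bvare\trans\z_u|\le\tau\,\frac{\|\z_u\|}{\sqrt n}\le\tau
\qquad\text{for every node }u.
\label{eq:event}
\end{align}

Assume \eqref{eq:event} and let $\bbeta=\A\bgamma$. The two expansions of $\X\bbeta$ in \eqref{eq:two}, over the leaves and over all nodes, give
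\begin{align}
\frac1n|\bvare\trans\X\bbeta|&\le\tau\sum_{j=1}^p\tilde w_j|\beta_j|,
\label{eq:leaf}\\
\frac1n|\bvare\trans\X\bbeta|&\le\tau\|\bgamma\|_1\le\tau\sum_{g\in\cG}\sqrt{p_g}\,\|\bgamma_g\|=\tau\sqrt{2^k-1}\,P_T(\bgamma).
\label{eq:node}
\end{align}
Average these with weights $1-\alpha$ and $\alpha$. Since $\lambda\ge\tau\sqrt{2^k-1}\ge\tau$, we obtain
\begin{align}
\frac1n|\bvare\trans\X\bbeta|\le\lambda\,\Omega(\bbeta,\bgamma;\alpha)
\qquad\text{whenever }\bbeta=\A\bgamma .
\label{eq:dom}
\end{align}

Hence $R(\bbeta,\bgamma)=\lambda\Omega(\bbeta,\bgamma;\alpha)-\bvare\trans\X\bbeta/n$ lies between $0$ and $2\lambda\Omega(\bbeta,\bgamma;\alpha)$. Substituting $\y=\X\bbeta^*+\bvare$ shows that the objective in \eqref{eq:opt} equals $\|\X\bbeta-\X\bbeta^*\|^2/(2n)+R(\bbeta,\bgamma)$ plus a term free of $(\bbeta,\bgamma)$. Comparing its values at $(\hat\bbeta,\hat\bgamma)$ and $(\bbeta^*,\bgamma^*)$ yields
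\[
\frac1{2n}\|\X\hat\bbeta-\X\bbeta^*\|^2\le R(\bbeta^*,\bgamma^*)-R(\hat\bbeta,\hat\bgamma)\le2\lambda\,\Omega(\bbeta^*,\bgamma^*;\alpha),
\]
which is \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:alpha}}

Multiply \eqref{eq:leaf} by $1-\alpha$ and \eqref{eq:node} by $\alpha/\sqrt{2^k-1}$, and add. The right side becomes $\tau\Omega(\bbeta,\bgamma;\alpha)$, so \eqref{eq:dom} holds under the weaker condition on $\lambda$, and \eqref{eq:main} follows as before. For the last claim, take $\gamma_j^*=s_j\beta_j^*$ at the leaves and $\gamma_u^*=0$ elsewhere. Then $\A\bgamma^*=\bbeta^*$, and $\Omega(\bbeta^*,\bgamma^*;\alpha)\le\|\bbeta^*\|_1$ because no weight exceeds one. \qed

\subsection{Proof of Corollary~\ref{cor:rare}}

Conditionally on $\X_0$, the event \eqref{eq:event} fails with probability at most $2n^{-6}$. On this event \eqref{eq:leaf} holds, and the Cauchy--Schwarz inequality gives
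\[
\frac1n|\bvare\trans\X\bbeta|\le\tau\sum_{g\in\cG}\Big(\frac1n\sum_{u\in g}\|\z_u\|^2\Big)^{1/2}\|\bgamma_g\|
\]
in place of \eqref{eq:node}. Thus \eqref{eq:dom} and \eqref{eq:main} follow once
\begin{align}
\frac1n\sum_{u\in g}\|\z_u\|^2\le e^a\qquad\text{for every }g\in\cG.
\label{eq:rare}
\end{align}
If $k=1$, the groups are singletons and \eqref{eq:rare} always holds. Let $k\ge2$, and let $N_i$ be the number of ones in row $i$ of $\X_0$. The native nodes of a group cover disjoint sets of original features, so at most $N_i$ of them are nonzero in row $i$. The members of the group that are nonzero in row $i$ correspond to the nonempty sets of these nodes. For all groups at once, the left side of \eqref{eq:rare} is therefore at most $n^{-1}\sum_i2^{N_i}-1$.

Let $q_j$ be the probability that entry $j$ of a row equals one. Since $\prod_j(1-q_j)\ge1-a/k$ and $k-a>1$,
\[
\sum_jq_j\le-\log(1-a/k)\le\frac{a}{k-a}\le a .
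\]
It follows that $E(2^{N_i})=\prod_j(1+q_j)\le e^a$ and $E(4^{N_i})=\prod_j(1+3q_j)\le e^{3a}$. By Chebyshev's inequality, $n^{-1}\sum_i2^{N_i}$ exceeds $e^a+1$ with probability at most $e^{3a}/n$, which bounds the probability that \eqref{eq:rare} fails. This moment calculation is that of \citet{chen2024}, applied to a whole row rather than to one group. \qed

\end{document}
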